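# Sharding Through Reshapes: A Tight Communication Bound for Bounded Programs at Even, Smooth Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharding propagation in PartIR can get stuck at a reshape, and other partitioners address this with richer sharding representations. We determine how much any representation can gain in the worst case. Consider bounded-size programs of reshapes, transposes and elementwise operations on tensors with $N$ entries, where $N$ is even, is not a power of two, and has bounded prime factors. Let $N^{1-\lambda}$ be the largest prime power dividing $N$. Allow any balanced assignment of entries to $2\le p\le N^{\sqrt\lambda}$ devices, and count replication as communication. We prove that the optimal communication for the worst such program is $\Theta(\sqrt\lambda\,N)$ words. This is $\Theta(N/\sqrt{\log N})$ for $N=3\cdot2^n$ and $\Theta(N)$ for $N=6^n$. The lower bound applies to every algorithm with a static communication pattern. The upper bound is attained by a hashed layout. The results are asymptotic, and the constants are not explicit.

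## 1 Introduction

PartIR [1] partitions a tensor program by tiling some of its values along the axes of a device mesh and propagating the tilings through the operations. Its authors identify reshapes as a limitation [1, §8]: a tile of the operand need not be a tile of the result, so propagation can stop. They describe two remedies. GSPMD [2] works directly with device identifiers, and Shardy [3] splits mesh axes into factors.

Both remedies enlarge the set of available layouts. We study the limit of this approach, in which the partitioner may place each entry on any device.

This freedom can be very valuable. If $N=2^n$, reshapes and transposes only permute the bits of an index. Placing each entry according to the parity of its number of one-bits therefore runs *every* program of reshapes, transposes and elementwise operations on two devices without communication. Tilings need $\Omega(N)$ words for some of these programs.

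Model dimensions such as $768$ and $12288$ also contain a factor of three. Moving that factor past a power of two creates carries, which destroy the bit count. We show that no other invariant can take its place, and we determine the resulting cost. For two devices and programs of a sufficiently large constant size, the answer is as follows.

| Entries $N$ | Worst-case communication with the best layout |
|---|---|
| $2^n$ | $0$ |
| $3\cdot 2^n$ | $\Theta(N/\sqrt{\log N})$ |
| $3^k\cdot 2^n$, $1\le k\le n$ | $\Theta(N\sqrt{k/n})$ |
| $6^n$ | $\Theta(N)$ |

### 1.1 Contributions

For large even $N$ with bounded prime factors, other than powers of two, we prove the following.

- One program of constant size needs $\Omega(\sqrt\lambda N)$ words under every balanced layout and every static communication pattern (Section 6).
- Every program of constant size has a balanced layout that needs $O(\sqrt\lambda N)$ words on up to $N^{\sqrt\lambda}$ devices (Section 5).
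- On two devices, replacing tilings by arbitrary layouts therefore improves the worst-case cost by a factor of $\Theta(\lambda^{-1/2})$ (Section 3).
- When $\lambda$ is bounded away from zero, the $\Omega(N)$ bound survives any fixed factor of free input replication, provided no device holds more than two thirds of the input (Section 6.5).

## 2 Background

### 2.1 Programs and executions

Write $[N]=\{0,\dots,N-1\}$. A *program* is a straight-line sequence of reshapes, transposes and elementwise operations on tensors with $N$ entries each. Its *size* is the number of operations plus the sum of the ranks of its transposes. We identify an entry with its row-major index in $[N]$, so a reshape leaves indices unchanged and a transpose permutes them. An entry occupies one word.

A *layout* is any function $f:[N]\to[p]$. It is *balanced* if no device receives more than $\lceil N/p\rceil$ entries.

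An *execution* starts with each input distributed by a layout of its choice. Devices compute arbitrarily and exchange messages, and each output entry must end up on a designated device. The communication pattern is *static*: the senders, receivers and lengths of messages, and the locations of outputs, do not depend on the data. The *cost* is the total number of words received. Copying an input entry to a second device is allowed and costs one word.

Let $C_s(N,p)$ be the maximum, over programs of size at most $s$, of the least cost of an execution with balanced input layouts.

### 2.2 Reshapes as index arithmetic

A factorization of $N$ splits an index into mixed-radix digits, which we call *registers*. A *move* is a permutation of $[N]$ computed by $O(1)$ reshapes and transposes of rank $O(1)$. Moves can reorder, split and concatenate $O(1)$ registers. We mainly use two kinds.

- **Swap** the contents of two registers of equal size.
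- **Multiply** a register $Z\in[ab]$ by $b$ modulo $ab-1$, fixing $ab-1$. This is the transpose of a $b\times a$ matrix, since $b(za+u)\equiv ub+z$. Equivalently, it replaces $(x,v)\in[a]\times[b]$ by the pair $(u,z)\in[a]\times[b]$ determined by
$$xb+v=za+u.\tag{1}$$

In particular, multiplying a register of size $a^L$ by $a$ rotates its $L$ digits.

### 2.3 Cuts and communication

Fix a function $f$ on $[N]$. The *cost* of a partial injection $\tau$ of $[N]$ is
$$\|\tau\|=\tfrac1N\,\#\{x\in\operatorname{dom}\tau: f(\tau x)\ne f(x)\}.$$
Our hard programs all have the same form. For a set $S$ of moves, the program $\Pi_S$ computes on unsigned words

```
out[x] = max(in[x], max over σ in S of in[σ(x)])
```

**Lemma 1.** *If the input of $\Pi_S$ has layout $f$, every execution costs at least $N\|\sigma\|/(|S|+1)^2$ for each $\sigma\in S$.*

*Proof.* If $f(\sigma x)\neq f(x)$, output $x$ reads an entry $j(x)$ that does not start on the device producing that output. Each output shares inputs with at most $(|S|+1)^2$ outputs, itself included. We can therefore select $N\|\sigma\|/(|S|+1)^2$ such outputs with pairwise disjoint inputs.

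Fix a device. Set all inputs to zero except the entries $j(x)$ for the selected outputs on that device. The device's own inputs are now constant, and its outputs reveal all these entries. It must receive one word for each. Message lengths do not depend on the data, so the bounds add over devices. ∎

## 3 One parameter decides the cost

Fix a bound $P$ on the prime factors of $N$. Throughout, $Q=q^n$ is the largest prime power dividing $N$, and
$$m=N/Q,\qquad \lambda=\frac{\log m}{\log N}.$$
Then $\gcd(q,m)=1$ and $Q\ge N^{1/P}$. If $m>1$, then $\lambda\ge1/\log_2N$. Call $N$ *admissible* if it is even, is not a power of two, and has no prime factor above $P$.

**Theorem 2 (Lower bound).** *For every $P$ there are $s_0$ and $c>0$ with the following property. For every sufficiently large admissible $N$, there is a program of size at most $s_0$ whose executions all cost at least $c\sqrt\lambda N$. This holds for any number of devices, provided none starts with more than $2N/3$ input entries.*

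**Theorem 3 (Upper bound).** *Fix $P$ and $s$. Suppose that $N$ is not a prime power and has no prime factor above $P$. For every $p\ge2$ and every program of size at most $s$, there is one balanced layout, shared by all tensors, with which the program costs*
$$O\Big(\Big(\sqrt\lambda+\frac{\log p}{\log N}\Big)N\Big).$$

Hence, for fixed $s\ge s_0$, large admissible $N$ and $2\le p\le N^{\sqrt\lambda}$,
$$C_s(N,p)=\Theta(\sqrt\lambda\,N).$$

For comparison, tiling a dimension or a factor of a dimension over two devices gives a layout $f(x)=\lfloor x/u\rfloor\bmod2$ with $2u\mid N$.

**Proposition 4 (Tilings).** *Let $\sigma$ multiply the whole index by $2$. Every layout of this form has $\|\sigma\|\ge\frac12-\frac1N$.*

*Proof.* Pair each $x$ having $f(x)=0$ with $x+u$. We have $\sigma x\equiv2x+v(x)\pmod{2u}$, where $v(x)\in\{0,1\}$ indicates $x\ge N/2$. The images of a pair thus lie on the same device unless $x<N/2\le x+u$ and $2x+1\equiv u\pmod{2u}$. At most one pair is exceptional. In every other pair, exactly one index changes device. ∎

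By Lemma 1, tiled inputs on two devices cost $\Theta(N)$ in the worst case. At admissible sizes, arbitrary layouts gain a factor of $\Theta(\lambda^{-1/2})$.

## 4 Proof architecture

The upper bound assigns to each index a set of fingerprints that the program changes only slightly. Using $T$ multiples of the index per multiplier tolerates carries up to an error of $1/T$. It also spoils a fraction $O(T\lambda)$ of the fingerprints near the boundaries between dimensions. The two errors balance at $T=\lambda^{-1/2}$.

The lower bound assumes that a few moves have cost at most $\gamma$ and proceeds in four steps.

1. One block of $\Theta(\log m)$ digits can be changed arbitrarily at cost $O(\gamma)$. An index has $O(1/\lambda)$ such blocks.
2. Arrange the blocks in a square. Changing one row, or incrementing any set of rows, costs $O(\lambda^{-1/2}\gamma)$.
3. Division by a power of $m$ spreads a change in about one row over the whole square, at the same cost. A Fourier argument extends this bound to every change of the square.
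4. Every translation of the index then costs $O(\lambda^{-1/2}\gamma)$, up to a small error. A random translation has constant cost under a balanced layout, so $\gamma=\Omega(\sqrt\lambda)$.

We use three rules throughout.

**Lemma 5 (Cost rules).**

1. *$\|\tau^{-1}\|=\|\tau\|$ and $\|\tau\tau'\|\le\|\tau\|+\|\tau'\|$.*
2. *If, outside a set of density $\varepsilon$, the map $\tau$ agrees at each point with one of $\tau_1,\dots,\tau_k$, then $\|\tau\|\le\varepsilon+\sum_i\|\tau_i\|$.*
3. *Suppose that a finite group acts on $U\subseteq[N]$ and each element costs at most $\rho$. Then every partial injection of $U$ that keeps points in their orbits costs at most $2\rho$.*

*Proof.* The first two rules are union bounds. For the third, let $\delta(x)$ be the fraction of the orbit of $x$ on which $f$ differs from $f(x)$. Averaging over the group gives $\sum_{x\in U}\delta(x)\le\rho N$. If $f(\tau x)\ne f(x)$, then $\delta(x)+\delta(\tau x)\ge1$. Sum over $x$ and use injectivity. ∎

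Let $F(x)$ be the standard basis vector indexed by $f(x)$. A permutation $\tau$ of $U$ then satisfies
$$\|\tau\|=\frac1{2N}\sum_{x\in U}|F(\tau x)-F(x)|^2.\tag{2}$$

## 5 Hashed layouts

This section proves Theorem 3. An *exchange* reshapes to $(n_1,n_2,n_3,n_4)$ and transposes the two middle axes. A transpose of rank $k$ is a product of fewer than $k$ exchanges. It therefore suffices to find a balanced layout under which $s$ given exchanges have total cost $O(\sqrt\lambda+\log p/\log N)$.

### 5.1 Fingerprints

Let $d_1,\dots,d_{2s}$ be the middle dimensions of the exchanges with all factors of $q$ removed. Put
$$T=\lceil\lambda^{-1/2}\rceil,\qquad R=\Big\{\prod_i d_i^{e_i}:e_i\in[T]\Big\},\qquad B=p\,n^4T^{4s}.$$
Elements of $R$ are coprime to $q$ and at most $m^{s(T-1)}$. For each $d_i>1$, the set $R$ is a union of geometric progressions with ratio $d_i$ and length $T$. Every maximal such progression thus has length at least $T$. Multiplying by $d_i$, or dividing by it, takes at most a fraction $1/T$ of $R$ outside $R$.

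Let $J$ be the least integer with $q^J\ge B^2m^{sT}$. Since $\log B=\log p+O(\log\log N)$,
$$\frac Jn\le\frac1n+\frac{2\log B+sT\log m}{\log Q}=O\Big(\sqrt\lambda+\frac{\log p}{\log N}\Big).\tag{3}$$
If $J>n/2$, any balanced layout proves the theorem. Otherwise let
$$\Theta=\{rq^{-j}:r\in R,\ J\le j\le n\}\subset(0,B^{-2}].$$
Distinct pairs $(r,j)$ give distinct elements, and $|\Theta|\le nT^{2s}$. Choose $\zeta\in[0,1)$ uniformly. With $\{\cdot\}$ denoting fractional part, define the fingerprints of $x$ by
$$\varphi_\theta(x)=\lfloor B\{\theta x+\zeta\}\rfloor,\qquad W(x)=\{\varphi_\theta(x):\theta\in\Theta\}.$$

**Fingerprints rarely collide.** Let $\theta$ be an element of $\Theta$ or a difference of two distinct elements. Then $\theta N$ is an integer and $0<|\theta|\le B^{-2}$. For uniform $x$, the value $\theta x\bmod1$ is uniform on a cyclic group of order at least $B^2$. It lies in a given arc of length $2/B$ with probability at most $3/B$. For independent uniform $x,y$, a union bound gives
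$$\Pr\big[|W(x)|<|\Theta|\big]\le\frac3{pn^2},\qquad \Pr\big[W(x)\cap W(y)\ne\emptyset\big]\le\frac3{pn^2}.\tag{4}$$

### 5.2 Propagation through an exchange

Fix an exchange $\sigma$, and let $\nu$ denote the $q$-adic valuation. To an axis of size $n_i$ and stride $u$, associate the interval $\nu(u)<j\le\nu(un_i)$. The four intervals partition $\{1,\dots,n\}$.

For $\theta=rq^{-j}\in\Theta$, take the axis whose interval contains $j$. Let $u'$ be its stride after the exchange, and put $\theta'=\theta u/u'$. Call $\theta$ *stable* if $j\ge\nu(u)+J$ and $\theta'\in\Theta$.

The first condition excludes at most $4J$ values of $j$. When it holds, $\theta'=r'q^{-j'}$ with
$$j'=j-\nu(u)+\nu(u')\in[J,n].$$
The ratio $u/u'$ is $1$, $n_3$ or $1/n_2$. Hence $r'$ equals $r$, or $r$ multiplied or divided by one of the numbers $d_1,\dots,d_{2s}$ determined by the axis. The unstable fraction of $\Theta$ is therefore at most $8J/n+1/T$.

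Let $\theta$ be stable, and let $c$ be the coordinate of $x$ on its axis. Write
$$x=x_{\rm hi}\,un_i+cu+x_{\rm lo},\qquad \sigma x=x'_{\rm hi}\,u'n_i+cu'+x'_{\rm lo},$$
where $x_{\rm lo}\in[u]$ and $x'_{\rm lo}\in[u']$. We have $\theta u=\theta'u'$, and $\theta un_i$ is an integer. Thus
$$\theta x-\theta'\sigma x\equiv\theta x_{\rm lo}-\theta'x'_{\rm lo}\pmod 1.$$
The right side has absolute value at most $\theta u\le rm\,q^{-J}\le B^{-2}$. So $\varphi_\theta(x)=\varphi_{\theta'}(\sigma x)$ except with probability at most $1/B$ over $\zeta$. It follows that
$$\mathbb E\,|W(x)\setminus W(\sigma x)|\le\Big(\frac{8J}n+\frac1T+\frac1B\Big)|\Theta|.\tag{5}$$

### 5.3 From fingerprints to devices

We apply MinHash [4]. Choose a uniformly random ordering of $[B]$ and a uniformly random map $g:[B]\to[p]$. Let $f(x)$ be the image under $g$ of the first element of $W(x)$.

Two sets $W,W'$ have different first elements with probability $|W\triangle W'|/|W\cup W'|$. If $|W|=|\Theta|\ge|W'|$, this is at most $2|W\setminus W'|/|\Theta|$. By (4) and (5), each exchange has expected cost $O(J/n+1/T)$.

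Let $\ell_d$ be the fraction of entries on device $d$. The expectation of $\sum_d(\ell_d-1/p)^2$ is at most the probability that $W(x)$ and $W(y)$ have the same first element. By (4) and Cauchy–Schwarz,
$$\mathbb E\sum_d|\ell_d-1/p|\le\sqrt3/n.$$
Reassigning an expected fraction $O(1/n)$ of the entries makes the layout balanced. This adds $O(1/n)$ to the expected cost of each exchange. Some outcome achieves the expected total cost, and (3) completes the proof of Theorem 3. ∎

## 6 A program that defeats every layout

Fix $\varepsilon>0$ and a sufficiently large admissible $N$. In this section and Appendix A, implicit constants depend on $P$ and $\varepsilon$.

Let $S$ consist of the $O(1)$ moves introduced below and in Appendix A, together with their inverses. These moves do not depend on $f$. Put $\gamma=\max_{\sigma\in S}\|\sigma\|$. Call a map *cheap* if it costs at most
$$O(\lambda^{-1/2}\gamma)+C'\varepsilon,$$
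where $C'$ depends only on $P$. Whenever we combine cheap maps, their number is bounded in terms of $P$ alone.

### 6.1 Changing one block

The following proposition is proved in Appendix A.

**Proposition 6.** *There are a power $a\ge q$ of $q$ with $\log a=\Theta(\log m)$, a number $H$ with $m\mid H\mid N$ and $N/H\ge\max(a,\sqrt Q)$, and a set of* good *values of density at least $1-\varepsilon$ in $[H]$, with the following property. For registers $h\in[H]$ and $y\in[a]$ and every $d$, the map $y\mapsto y+d\bmod a$, restricted to good $h$, costs $O(\gamma)$.*

A *block* is a register of size $a$. Besides $h$, an index has room for $L=\lfloor\log_a(N/H)\rfloor$ blocks, and $1\le L=O(1/\lambda)$. We form a *data register* from these blocks. Let $L_0$ be a sufficiently large constant.

- If $L<L_0$, the data register is one bank $Y$ of $L$ blocks.
- Otherwise put $T=\lfloor\sqrt{L/2}\rfloor=O(\lambda^{-1/2})$. The data register has two banks $Y,Y'$. Each bank has $T$ rows, and each row has $T$ blocks. A row takes $A=a^T$ values.

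In both cases the data register has size $D\ge Q^{1/8}$. We make it the least significant part of the index, with $y$ as the lowest block of $Y$. Rows and blocks are numbered from the low end, starting at zero.

We include the move that rotates $Y$ by one block. In the second case we also include the moves that rotate either bank by one row, swap the two lowest rows, and swap the banks. None of these touches $h$. A long sequence of them therefore pays for bad values of $h$ only once.

### 6.2 Sweeps

**Lemma 7.**

1. *A partial injection that changes only the lowest $j$ blocks of $Y$ costs $O(j\gamma)+\varepsilon$.*
2. *If $L\ge L_0$, a permutation that adds to each row of $Y$, modulo $A$, a bit depending only on the rows below it is cheap.*

*Proof.* (1) Alternate Proposition 6 with rotations, and then rotate back. On good $h$, every element of $(\mathbb Z/a)^j$ costs $O(j\gamma)$. Apply Lemma 5.

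(2) We first show that the map $x\mapsto x^+$ incrementing the lowest row costs $O(\gamma)$ on good $h$.

Let $x$ be uniform. Choose independent uniform blocks $r_0,\dots,r_{T-1}$, and let $x[i]$ be $x$ with its lowest $i$ blocks overwritten by $r_0,\dots,r_{i-1}$. If the increment changes $j$ blocks, then $x[j]=x^+[j]$. So $f(x)\ne f(x^+)$ requires that, for some $i<j$,
$$f(x[i])\ne f(x[i+1])\quad\text{or}\quad f(x^+[i])\ne f(x^+[i+1]).$$

For $i<T$, the event $i<j$ says that the lowest $i$ blocks of $x$ equal $a-1$. It has probability $a^{-i}$ and is independent of $(x[i],x[i+1])$. By Proposition 6 and rotation, the probability that $h$ is good and this pair has different labels is $O((i+1)\gamma)$. The same argument applies to $x^+$, whose lowest $i$ blocks must be zero. The increment therefore costs
$$\sum_i a^{-i}\,O((i+1)\gamma)=O(\gamma).$$

Now process the rows from the top down, rotating each into the lowest position and incrementing it when required. Each conditional increment is a permutation that agrees pointwise with the increment or the identity. The total cost is $O(T\gamma)+\varepsilon$. ∎

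### 6.3 Spreading a row over a bank

Suppose that $L\ge L_0$. Let $\beta=m^\ell$ be the least power of $m$ exceeding $A$. Then $\ell=O(T)$ and $\beta\le mA$. For $e\in[\beta]$ and $j\in[T]$, put
$$u_j(e)=\{eA^{T-1-j}/\beta\}.$$

**Lemma 8.** *For every $e\in[\beta]$, adding $\lfloor Au_j(e)\rfloor$ modulo $A$ to row $j$ of $Y$, for all $j$, is cheap.*

*Proof.* These numbers are the base-$A$ digits of $t=\lfloor eA^T/\beta\rfloor$. Rowwise addition and the map $Y\mapsto Y+t\bmod A^T$ differ only by carries, which Lemma 7(2) handles. It suffices to treat the latter map.

Take a register $v\in[m]$ inside $h$, and put $Z=vA^T+Y$ and $M=mA^T-1$. Include the move that multiplies $Z$ by $m$ modulo $M$. Our map adds either $t$ or $t-A^T$ to $Z$. Write $\beta t=eA^T-r$ with $r\in[\beta]$. Then, modulo $M$,
$$m^{\ell+1}t\equiv e-mr,\qquad m^{\ell+1}(t-A^T)\equiv e-mr-\beta.$$
Each of the two translations is thus conjugate, by $O(T)$ moves, to a translation by some $d$ with $|d|\le2m^2A$.

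Since $\log m=O(\log a)$, we can choose $j=T+O(1)$ with $a^j\ge2m^2A/\varepsilon$. For large $L_0$ we have $j\le T^2$. Translation by $d$ changes only the lowest $j$ blocks, outside a set of density at most $\varepsilon$. The points where a map starts or ends at $Z=M$ also have density at most $\varepsilon$ for large $L_0$. Lemmas 5 and 7(1) finish the proof. ∎

**Lemma 9.** *Every partial injection that changes only the data register is cheap.*

*Proof.* For $L<L_0$ this is Lemma 7(1). Otherwise let $G=(\mathbb Z/A)^{2T}$ act by rowwise addition. By Lemma 5(3), it suffices to show that every $g\in G$ is cheap.

Write a frequency as $\xi=(\xi_j,\xi'_j)_{j\in[T]}$, with integer coordinates in $(-A/2,A/2]$. Decomposing $F$ into characters of $G$ in (2) gives weights $\mu(\xi)\ge0$ with
$$\|g\|=\sum_{\xi\ne0}\mu(\xi)\Big(1-\cos\frac{2\pi\langle\xi,g\rangle}A\Big).\tag{6}$$

Consider four distributions on $G$.

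1. Choose $g$ uniformly from $\{0,1\}^{2T}$.
2. Choose $e\in[\beta]$ uniformly. Independently for each $j$, round $Au_j(e)$ to a neighbouring integer $t_j$ with mean $Au_j(e)$. By an independent fair coin, place $t_j$ in row $j$ of one bank and zero in row $j$ of the other.
3. Do the same, but pair row $j$ of $Y$ with row $j+1\bmod T$ of $Y'$.
4. Choose the lowest row of $Y$ uniformly and set the other rows to zero.

The first and fourth distributions are supported on cheap elements by Lemma 7. For the second and third, Lemmas 7(2) and 8 show that adding $(t_j)$ to $Y$ is cheap. The required rearrangement of rows is a conjugation by $O(T)$ moves.

We claim that for each $\xi\neq0$, one of these distributions has expected cosine at most $5/6$. Put
$$V=A^{-2}\sum_j(\xi_j^2+\xi_j'^2).$$

*Case 1: $V\ge1/25$.* Use $|\cos z|\le e^{-z^2/2}$ for $|z|\le\pi/2$. The first distribution has expected cosine at most $e^{-\pi^2V/2}<5/6$.

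*Case 2: $V<1/25$ and $\xi_j\ne\xi'_j$ for some $j$.* Use the second distribution, and let $\omega_i\in\{\xi_i,\xi'_i\}$ be the coordinate selected by coin $i$. Modulo $1$,
$$\frac{\langle\xi,g\rangle}A\equiv\frac{ew}\beta+\Delta,\qquad w=\sum_i\omega_iA^{T-1-i},\qquad\Delta=\sum_i\frac{\omega_i}A\big(t_i-Au_i(e)\big).$$
Given $e$ and the coins, $\Delta$ has mean zero and variance at most $V/4$. Taylor's theorem, followed by averaging over $e$, bounds the expected cosine by
$$\Pr[\beta\text{ divides }w]+\pi^2V/2.$$
Flipping coin $j$ changes $w$ by $\pm(\xi_j-\xi'_j)A^{T-1-j}$. This is nonzero modulo $\beta$, because $0<|\xi_j-\xi_j'|<\beta$ and $\gcd(A,\beta)=1$. The bound is therefore at most $1/2+\pi^2/50<5/6$.

*Case 3: $V<1/25$ and $\xi_j\ne\xi'_{j+1}$ for some $j$.* Apply the same argument to the third distribution.

*Case 4: none of the above.* All coordinates of $\xi$ are equal, so $\xi_0\ne0$. The fourth distribution has expected cosine zero.

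This proves the claim. Averaging (6) over an equal mixture of the four distributions shows that $\sum_{\xi\ne0}\mu(\xi)$ is at most $24$ times the largest cost in their supports. By (6), every $g$ costs at most twice this sum. ∎

### 6.4 The lower bound

**Theorem 10 (Isoperimetry).** *Fix $P$ and $\eta>0$. For every sufficiently large admissible $N$, there is a set $S$ of $O(1)$ moves such that every function $f$ on $[N]$ satisfies*
$$\Pr_{x,y\in[N]}[f(x)\ne f(y)]\le O(\lambda^{-1/2})\max_{\sigma\in S}\|\sigma\|+\eta.$$

*Proof.* For $0\le d<\sqrt D$, translation by $d$ modulo $N-1$ changes only the data register, outside a set of density at most $D^{-1/2}+2/N\le\varepsilon$. It is cheap by Lemma 9.

We have $D\ge N^{1/(8P)}$, and the prime factors of $N$ are at most $P$. Grouping these factors greedily gives a chain
$$1=n_0\mid n_1\mid\dots\mid n_r=N$$
whose ratios are at most $\sqrt D$ and whose length is bounded in terms of $P$. Include the moves that multiply the index by each $n_i$. Conjugation shows that translation by $dn_i$ is cheap for $0\le d<\sqrt D$.

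Every $t\in[N]$ has the form $\sum_id_in_i$ with $0\le d_i<n_{i+1}/n_i$. So every translation modulo $N-1$ is cheap. The average cost of these translations is at least $\Pr[f(x)\ne f(y)]-2/N$. Finally, choose $\varepsilon$ so that $C'\varepsilon\le\eta/2$. ∎

*Proof of Theorem 2.* If no device holds more than $2N/3$ entries, then $\Pr[f(x)\ne f(y)]\ge1/3$. Theorem 10 with $\eta=1/6$ gives a move of cost $\Omega(\sqrt\lambda)$. Apply Lemma 1 to $\Pi_S$. ∎

### 6.5 Free replication

**Corollary 11.** *Fix $P$, $r$ and $\delta>0$. For large admissible $N$ with $\lambda\ge\delta$, some program of size $O(1)$ costs $\Omega(N)$ even if devices start with overlapping sets $X_d$ of input entries, provided $|X_d|\le2N/3$ and $\sum_d|X_d|\le rN$.*

*Proof.* Take $S$ from Theorem 10 with $\eta=1/20$, closed under inverses. Let $B_j(x)$ be the set reachable from $x$ by at most $j$ moves of $S$, and put
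$$f_j(x)=\{d:B_j(x)\subseteq X_d\}.$$
These sets decrease with $j$, and $\mathbb E|f_0(x)|\le r$. For any $\ell$, some $1\le j\le\ell$ therefore has $\Pr[f_{j-1}(x)\ne f_{j+1}(x)]\le2r/\ell$.

Since $f_{j+1}(x)\subseteq f_j(\sigma x)\subseteq f_{j-1}(x)$, every $\sigma\in S$ costs at most $2r/\ell$ under $f_j$. For a large constant $\ell$, Theorem 10 shows that $f_j$ takes one value on at least $9N/10$ indices. That value is the empty set, because $d\in f_j(x)$ implies $x\in X_d$.

Take the program whose output $x$ is the maximum over $B_\ell(x)$. For $9N/10$ outputs, no device holds all the inputs. The proof of Lemma 1 now gives cost $\Omega(N)$. ∎

## 7 Discussion and limitations

**Consequences for partitioners.** At sizes such as $6^n$, no extension of a sharding representation improves the worst-case cost by more than a constant factor. At sizes such as $3\cdot2^n$, an unbounded improvement exists, but Proposition 4 shows that splitting mesh axes does not reach it.

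**Excluded sizes.** Powers of two admit the free layout from Section 1. If $N$ is odd, all strides are odd, so every transpose preserves the parity of the index. In both cases $C_s(N,2)=0$, and neither exclusion can be dropped from Theorem 2. We prove nothing for unbounded prime factors, and we do not claim tightness for substantially more than $N^{\sqrt\lambda}$ devices.

**Practical scale.** The hard programs are artificial, and their size depends on a constant that is not made explicit in [5]. Our model counts communication volume and ignores the cost of irregular addressing. The theorems limit the guarantees a partitioner can offer. They do not predict the performance of current models.

## 8 Related work

PartIR [1], GSPMD [2] and Shardy [3] propagate tiled layouts, and Rink et al. [6] synthesize redistributions between given tiled layouts. Communication-free partitioning is a classical topic for affine loop nests [7]. Lower bounds that hold across data distributions are known for dense [8], fast [9] and sparse [10] matrix multiplication. The use of graph expansion for this purpose appears in [9]. We know of no earlier lower bound over all layouts for programs of reshapes and transposes.

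Mixed-radix shuffles were studied by Davio [11], Ronse [12], and D'Angeli and Donno [13], who treat their algebra and the groups they generate. The description of a transpose as a modular multiplication is standard there. Knowing the generated group can rule out a free layout, but it does not give the cost of the best one. The closest classical cut bound is the $\Theta(N/\log N)$ bisection width of shuffle-exchange and de Bruijn networks [14]. Changing one block at a time in our proof would give only that order at $N=3\cdot2^n$. Lemmas 8 and 9 supply the further factor of $\sqrt{\log N}$.

Several of our techniques come from elsewhere. The upper bound combines Følner sets in an abelian group with MinHash [4], in the manner of winnowing [15]. The lower bound uses Ozawa's expansion theorem [5] as a black box. Obtaining expansion from linear actions goes back to Margulis [16], and extending it through bounded products follows Shalom [17] and Kassabov [18]. The fractions in Lemma 8 are an integer analogue of the shift-register construction of small-bias spaces [19].

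## 9 Conclusion and Future Work

At admissible sizes and on up to $N^{\sqrt\lambda}$ devices, bounded programs of reshapes, transposes and elementwise operations have worst-case communication $\Theta(\sqrt\lambda N)$, even when every balanced layout is available. Three questions remain. What is the smallest program attaining the bound? What happens at squarefree sizes, where no two nontrivial registers have equal size? Can a layout with regular local addressing match the hashed one?

## A Proof of Proposition 6

Let $e_{ij}(m)$ denote the identity matrix with an additional entry $m$ in position $(i,j)$, where $i\ne j$.

**Theorem (Ozawa [5], Corollary B and the paragraph following it).** *There is an integer $k\ge3$ such that the Cayley graphs of $\mathrm{SL}_k(\mathbb Z/\kappa)$ with generators $e_{ij}(\pm m)$ have spectral gap bounded away from zero, uniformly over coprime $\kappa\ge2$ and $m$.*

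Consequently, every vector $F$ in an orthogonal representation of this group, and every group element $g$, satisfy
$$|gF-F|^2\le O(1)\max_{i\ne j}|e_{ij}(m)F-F|^2.\tag{7}$$
Indeed, the gap bounds the distance from $F$ to the invariant vectors, and $|gF-F|$ is at most twice that distance.

Let $a_*$ be the largest power of $q$ with $a_*^{16(k+1)P}\le m$. We distinguish two cases, according to whether $a_*$ exceeds a sufficiently large constant depending on $P$ and $\varepsilon$.

### A.1 Large cofactors

Suppose that it does. Put
$$a=a_*,\qquad\alpha=a^4,\qquad\kappa=\alpha^2,\qquad K=m\kappa^{k+1},\qquad H=K/a.$$
Then $\log a=\Theta(\log m)$ and $m\ge a^{11}$. Since $m\le Q^P$, we have $\kappa^{k+1}\le\sqrt Q$. So $K$ divides $N$, and $N/H\ge\sqrt Q\ge a$.

We work in the register $Z=ha+y\in[K]$. Split it into registers $x_0,\dots,x_k\in[\kappa]$ and $v\in[m]$. Define
$$I=v+x_1+\dots+x_k,\qquad U=\{k\kappa\le I<m\}.$$
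On $U$, the coordinates $I,x_0,\dots,x_k$ vary freely and determine $v$. The complement of $U$ has density $k\kappa/m=O(a^{-3})$.

**Elementary matrices.** For $1\le i\le k$ and $j\ne i$, define a move $\sigma_{ij}$ in three steps. Apply (1) to $(x_j,v)$, swap registers $i$ and $j$, and apply the inverse of (1).

Write $x_jm+v=z\kappa+u$. After the swap, register $i$ holds $u$, and the number to be converted back is
$$z\kappa+x_i=x_jm+(v+x_i-u).$$
On $U$, the bracket equals $I$ minus a sum of $k$ elements of $[\kappa]$, so it lies in $[m]$. The move thus restores $x_j$, preserves $c=v+x_i$, and sets
$$x_i\leftarrow c-x_i+mx_j\pmod\kappa.$$
In particular, it preserves $I$ and $U$. Applying $\sigma_{i0}$ and then $\sigma_{ij}$, for $j\ge1$, gives
$$x_i\leftarrow x_i+m(x_j-x_0)\pmod\kappa.$$
This is $e_{ij}(m)$ acting on the vector of differences $(x_1-x_0,\dots,x_k-x_0)$.

Hence $\mathrm{SL}_k(\mathbb Z/\kappa)$ acts on $U$, fixing $I$ and $x_0$, with generators of cost at most $2\gamma$. By (2), (7) and Lemma 5(3), every partial injection within its orbits costs $O(\gamma)$.

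**Transfers.** For $|d|\le2a$, consider
$$(x_1,x_2)\mapsto(x_1+\alpha d,\ x_2-\alpha d).$$
Restrict this map to points of $U$ where neither register overflows and some difference $x_i-x_0$ is not divisible by $\alpha$. The excluded set has density $O(a^{-3})$.

On the remaining points, the map preserves $I$, $x_0$, and the greatest common divisor of $\kappa$ and the differences. The group $\mathrm{SL}_k(\mathbb Z/\kappa)$ is transitive on vectors with a given such divisor. The map therefore stays within orbits and costs $O(\gamma)$. It adds $d$ to one register of size $\alpha$ and subtracts $d$ from another.

**Translations.** Since $N$ is even, $2\alpha^2$ divides $K$. For $c\in\{1,2\}$, split $Z$ with shape
$$\big(K/(c\alpha^2),\ \alpha,\ c,\ \alpha\big).$$
One move carries these two registers of size $\alpha$ to the upper halves of $x_1$ and $x_2$. Conjugating the transfer by this move gives $Z\mapsto Z+d(c\alpha-1)$. Now use the identity
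$$d=d(2\alpha-1)-2d(\alpha-1).$$
For each $|d|<a$, it shows that $Z\mapsto Z+d$ costs $O(\gamma)$ when restricted to the complement of a set $E_d\subset[K]$ of density $O(a^{-3})$.

Call $h$ good if $ha+y\notin E_d$ for all $y\in[a]$ and all $|d|<a$. The number of bad values is at most
$$\sum_d|E_d|=O(H/a)\le\varepsilon H.$$
For $d\in[a]$, the map $y\mapsto y+d\bmod a$ adds either $d$ or $d-a$ to $Z$. On good $h$ it therefore costs $O(\gamma)$.

### A.2 Bounded cofactors

In the remaining case, $m$ is bounded in terms of $P$ and $\varepsilon$. Take $a=q$. Let $b=m$ if $q=2$, and let $b=2$ otherwise. In both cases $b\ge2$ divides $m$, and
$$\gcd(q,b)=\gcd(q-1,b-1)=1.$$

Put $H=mq^R$ for a constant $R$ chosen below. The register $h$ contains a register $v\in[b]$ and a reservoir of $R$ digits in $[q]$. We use all swaps among $y$ and the reservoir digits, together with move (1) on $(y,v)$.

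Up to swaps, a state consists of the multiplicities of the digit values and the value of $v$. Record it in $\mathbb Z^q\oplus\mathbb Z^b$, with bases $(e_i)$ and $(e'_i)$. For $Z=xb+v=zq+u\in[qb]$, move (1) changes the state by
$$\rho_Z=e_u+e'_z-e_x-e'_v.$$

**The available changes.** Work modulo the lattice generated by the $\rho_Z$. For any $u<q-1$ and $v<b-1$, the Chinese remainder theorem gives a $Z$ with these residues. Subtracting $\rho_Z$ from $\rho_{Z+1}$ gives
$$e_{u+1}-e_u=e'_{v+1}-e'_v.$$
All consecutive differences in both bases thus equal one element $c$.

Taking $Z\equiv-1\pmod q$ and $Z\equiv0\pmod b$, the same subtraction gives $(q-1)c=0$. Symmetrically, $(b-1)c=0$. Hence $c=0$, and the lattice contains every $e_{y'}-e_y$ and every $e'_{v'}-e'_v$.

**Realizing a change.** Form the multigraph on $[b]$ with an edge $v\to z$ for each $Z$. It is connected, because the lattice contains all $e'_{v'}-e'_v$.

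An expression for $e_{y'}-e_y$ as an integer combination of the $\rho_Z$ is a circulation in this graph. In a connected graph, an integer circulation is the net edge count of a closed walk from any prescribed vertex, where edges may be traversed backwards. Fix such a walk for each triple $(v,y,y')$, and let $R_0$ bound their lengths.

Call $h$ good if every digit value occurs at least $R_0$ times in the reservoir. For a large constant $R$, the good values have density at least $1-\varepsilon$. Also $N/H\ge\max(a,\sqrt Q)$ for large $N$.

Starting from good $h$, follow the walk. At each step, swap the required digit into register $y$ and apply (1) or its inverse. Each step consumes one digit, so the reservoir never runs out. At the end, $v$ is restored and the digit multiplicities are those of $(h,y')$. Further swaps then reach $(h,y')$ exactly.

On good $h$, the map $y\mapsto y+d\bmod a$ therefore agrees at each point with one of boundedly many words of bounded length in the moves. By Lemma 5, it costs $O(\gamma)$. ∎
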